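# Remote Estimation of Gauss-Markov Processes over Many Congested Channels: The Exact Logarithmic Gap to Whittle's Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the sampling and scheduling problem of Ornee and Sun, in which $N$ scalar Gauss-Markov sources share $L$ channels with *i.i.d.* transmission times. The sources fall into finitely many classes, which may be stable, Wiener, or unstable, and the ratio $L/N$ is fixed. We assume that the relaxed channel constraint has a positive multiplier. We also assume that the transmission time has a density of bounded variation and a sufficiently large exponential moment. Under these assumptions, the minimum weighted mean-squared error over all causal scheduling policies is
$$NJ_0+\frac{H}{\pi}\ln N+o(\ln N),$$
where $NJ_0$ is the value of Whittle's relaxation and $H$ is an explicit harmonic mean over the classes. No global attractor assumption is needed. We further prove that the Whittle index policy exceeds the optimum by at least a constant times $\ln N$, unless one explicit quantity takes the same value in every class. For example, it has such a loss whenever three Wiener classes with different weighted variances are present.

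## I. Introduction

When many sensors share a few communication resources, a scheduler must decide whose estimation error can wait. Ornee and Sun [1] formulated this problem for continuous-time Gauss-Markov sources and parallel channels with random transmission times. They solved the relaxed problem, in which the channel limit holds only on average, and derived a Whittle index from it.

Their results leave two questions about the original problem. What is the smallest achievable error when the channel limit must hold at every instant? Does the Whittle index policy achieve it?

In the relaxed solution, each source samples at a fixed error threshold, and the number of busy channels fluctuates on the scale $\sqrt N$. A feasible policy must remove this fluctuation. We show that the cheapest way is to move the thresholds, and that each octave of frequencies between $1$ and $N$ costs the same amount. Under the assumptions listed in the abstract, our contributions are as follows:

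- We determine the optimal cost up to $o(\ln N)$ (Theorem 1). The lower bound covers all causal policies, including randomized and non-stationary ones. The upper bound comes from an explicit feedback policy.
- We prove that the Whittle index policy of [1] misses the optimal logarithmic term unless the classes satisfy an explicit equality (Theorem 2 and Corollary 1). The Whittle index prices a permanent change of threshold, whereas the logarithmic term comes from rapid changes.

## II. Related Work

Optimal sampling of one source over a channel with random delay was solved for the Wiener process in [2] and for the stable Ornstein-Uhlenbeck (OU) process in [3]. In [1], these results were extended to unstable sources and to a channel price. The thresholds and the index in Section IV-A are due to these works.

For finite-state restless bandits, Whittle's policy [4] is asymptotically optimal under a global attractor condition [5], [6]. With an additional non-degeneracy condition, its gap is exponentially small [7]. Under other conditions and without a global attractor, a total gap of $O(\sqrt N)$ was obtained in [8] and an exponentially small gap in [9]. A polylogarithmic total gap to the optimum was obtained for finite-horizon problems in [10]. For status updating, conditional asymptotic optimality results appear in [11], [12]. These works do not cover diffusive arms with non-preemptive service. Our restart step follows a simulated system, a device also used in [8].

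The closest precedent for the logarithm comes from physics. For "Brownian bees" [13], and for Brownian particles whose farthest member is reset to the origin [14], a linearized Langevin calculation with a cutoff predicts that the swarm radius has variance $(2/\pi)N^{-1}\ln N$. Those non-rigorous calculations concern a fixed rule and identical particles without delay. They suggested the order of our result, and their constant agrees with ours. Our proofs do not use them.

## III. Model and Formulation

### A. System Model

There are $K$ classes of independent sources. Class $k$ contains $N_k=p_kN$ sources, each satisfying
$$dX_{n,t}=\theta_k(\mu_k-X_{n,t})\,dt+\sigma_k\,dW_{n,t},\qquad \theta_k\in\mathbb R,\quad\sigma_k>0 .$$
There are $L=\rho N$ channels. The numbers $p_k,\rho>0$ are fixed, and $N\to\infty$ through values for which $N_k$ and $L$ are integers.

Following the reduction in [1], a sample is taken when its transmission starts. Transmissions are non-preemptive, and each source uses at most one channel at a time. The transmission times are *i.i.d.* copies of $Y$, independent of the sources. Every source takes an initial sample at time $0$, and these initial transmissions are exempt from the channel limit. Put $\vartheta=\max\{0,-\theta_1,\dots,-\theta_K\}$.

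**Assumption 1.** $Y$ has a density $f$ of bounded variation on $\mathbb R$, and $\mathbb E e^{c_0Y}<\infty$ for some $c_0>4\vartheta$.

### B. Estimator

We use the estimator of [1], which draws no inference from silence. If the last delivered sample of a class-$k$ source was taken at time $S$, then $\hat X_{n,t}=\mu_k+(X_{n,S}-\mu_k)e^{-\theta_k(t-S)}$. The error is $\varepsilon_n(t)=X_{n,t}-\hat X_{n,t}$, with $\varepsilon_n(0)=0$.

### C. Problem Formulation

Let $B(t)$ be the number of sources in service. A causal policy is *feasible* if it never occupies more than $L$ channels. Its cost is
$$J=\limsup_{\mathcal T\to\infty}\frac1{\mathcal T}\,\mathbb E\int_0^{\mathcal T}\sum_{n=1}^N w_{k(n)}\,\varepsilon_n^2(t)\,dt ,$$
where $k(n)$ is the class of source $n$ and $w_k>0$. Let $J_{\rm opt}$ be the infimum of $J$ over feasible policies.

## IV. Main Results

### A. Relaxation and Cost Decomposition

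We omit the class index when one class is under discussion. Let $O$ solve $dO_t=-\theta O_t\,dt+\sigma\,dW_t$ with $O_0=0$, independently of $Y$. Define
$$T(v)=\inf\{t\ge Y:|O_t|\ge v\},\qquad \kappa=\mathbb E\int_0^Ye^{-2\theta t}dt,\qquad g(x)=w\,\mathbb E\Big[\int_0^YO_t^2dt\,\Big|\,O_0=x\Big],$$
$$\overline{x^2}(v)=\frac{\int_0^vx^2e^{-\theta x^2/\sigma^2}dx}{\int_0^ve^{-\theta x^2/\sigma^2}dx},\qquad \beta(v)=w\kappa\sigma^2+w\,\mathbb E[e^{-2\theta Y}]\,\overline{x^2}(v).$$
For a source that is not in service and has $|\varepsilon|=v$, the Whittle index of [1, Theorem 2] is
$$\alpha(v)=\frac1{\mathbb EY}\Big\{\beta(v)\,\mathbb ET(v)-\mathbb E\Big[\int_Y^{T(v)}wO_t^2\,dt+g(O_{T(v)})\Big]\Big\}.\tag{1}$$

**Assumption 2 (congestion).** There are $\lambda>0$ and $v_1,\dots,v_K>0$ such that $\alpha_k(v_k)=\lambda$ for all $k$ and $\sum_kp_k\,\mathbb EY/\mathbb ET_k(v_k)=\rho$.

In other words, the relaxed constraint binds with a positive multiplier. The thresholds $v_k$ then solve the relaxed problem, whose value is $NJ_0$ with
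$$J_0=\sum_kp_k\beta_k(v_k)-\lambda\rho .$$

From now on, $v$ denotes the threshold $v_k$ of the class. Put
$$q(x)=w\,\mathbb E[e^{-2\theta Y}]\big(x^2-\overline{x^2}(v)\big),\qquad q_k=q(v_k)>0 .$$
Let $u$ be the even solution of $\frac{\sigma^2}2u''-\theta xu'=q$ with $u(v)=0$. The definition of $\overline{x^2}$ gives $u'(v)=0$ and $u(x)>0$ for $|x|\ne v$. Moreover,
$$u(v+y)=\frac{q_k}{\sigma_k^2}\,y^2\,(1+O(|y|)).\tag{2}$$

A *cycle* runs from one sample of a source to its next sample. Cycle $i$ has start time $t_i$, transmission time $Y_i$, and length $T_i\ge Y_i$. The error $O_i$ relative to its sample evolves like $O$. Define the *loss* of the cycle by
$$\mathcal L_i=u(O_i(T_i))\,1\{|O_i(T_i)|<v\}+\int_{Y_i}^{T_i}q(O_i(t))\,1\{|O_i(t)|\ge v\}\,dt\ \ge 0 .$$
The first term charges early sampling, and the second charges late sampling.

**Lemma 1.** *Cut every cycle running at time $\mathcal T$ at the later of $\mathcal T$ and its delivery time, and put*
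$$\mathcal R(\mathcal T)=\frac1{\mathcal T}\,\mathbb E\Big[\lambda\int_0^{\mathcal T}(L-B)\,dt+\sum_{t_i\le \mathcal T}\mathcal L_i\Big].$$
*Under Assumptions 1 and 2, every causal policy, feasible or not, satisfies $J-NJ_0\le\limsup\mathcal R(\mathcal T)$. If $J<\infty$, then also $\liminf\mathcal R(\mathcal T)\le J-NJ_0$.*

*Proof.* See Appendix A. $\square$

### B. The Optimal Cost

Define
$$r_k=\frac{p_k\,\mathbb P(|O_Y|<v_k)}{\mathbb ET_k(v_k)},\qquad r=\sum_kr_k,\qquad H=\frac{r}{\sum_kr_k/q_k},$$
where $O$ has the parameters of class $k$. In the relaxed solution, $Nr_k$ is the rate at which class-$k$ errors reach their threshold from below after a delivery. The number $q_k$ is the cost per unit time of keeping such a source waiting.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$J_{\rm opt}=NJ_0+\frac H\pi\ln N+o(\ln N).$$

*Proof sketch.* At a high frequency $\omega$, the noise in the number of busy channels has spectral density $2Nr/\omega^2$. Lowering the threshold of class $k$ by $y_k(t)$ changes this number by a half-integral of $Nr_ky_k/\sigma_k$. Hence a feasible policy that wastes few channels must make $\sum_kNr_ky_k/\sigma_k$ cancel a half-derivative of the noise. This half-derivative has variance $(Nr/\pi)\ln N$. By (2), the loss rate is $\sum_kNr_kq_ky_k^2/\sigma_k^2$, which is smallest when $y_k\propto\sigma_k/q_k$. The lower bound is proved in Appendix C and the upper bound in Appendix D. $\square$

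For Wiener sources, $q_k=\frac23w_kv_k^2$. In particular, identical Wiener sources have $J_{\rm opt}=NJ_0+\frac{2wv^2}{3\pi}\ln N+o(\ln N)$.

### C. The Whittle Index Policy

Whenever a channel is idle, the policy of [1] serves the source of largest index among those not in service, provided that this index is non-negative. Let $J_{\rm Whittle}$ be its cost, and define
$$\chi_k=\frac{\sigma_k\,\mathbb ET_k(v_k)}{\int_0^{v_k}e^{\theta_k(v_k^2-x^2)/\sigma_k^2}\,dx}.$$

**Theorem 2.** *Under Assumptions 1 and 2, if $\chi_1,\dots,\chi_K$ are not all equal, then*
$$\liminf_{N\to\infty}\frac{J_{\rm Whittle}-J_{\rm opt}}{\ln N}>0 .$$

*Proof sketch.* If a policy attains the constant in Theorem 1, then the indices at which class $k$ is sampled fluctuate around $\lambda$ with an amplitude proportional to $\chi_k$. Serving the largest index forces these fluctuations to have comparable tails in all classes. The details are in Appendix E. $\square$

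**Corollary 1.** *Under Assumptions 1 and 2, the conclusion of Theorem 2 holds if three Wiener classes have distinct values of $w_k\sigma_k^2$. It also holds with two such classes if $\rho$ is small enough.*

*Proof.* For a Wiener class, put $z_k=v_k/\sigma_k$. By scaling, $\lambda=w_k\sigma_k^2\,\alpha^\circ(z_k)$, where $\alpha^\circ$ is the index for $w=\sigma=1$. Hence the $z_k$ are distinct. Also $\chi_k=\mathbb E\max\{z_k,W_Y^2/z_k\}$. This function of $z_k$ is strictly convex, so it takes each value at most twice. It is strictly increasing for large $z_k$, and $\mathbb ET_k(v_k)\ge p_k\mathbb EY/\rho$ forces $z_k$ to be large when $\rho$ is small. $\square$

## V. Conclusion

For finitely many source classes, congested channels, and transmission times satisfying Assumption 1, enforcing the channel limit at every instant costs $(H/\pi+o(1))\ln N$. The Whittle index policy pays strictly more unless all $\chi_k$ coincide.

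We have not determined the exact cost of the Whittle policy, even for identical sources. The policy of Appendix D is designed for the proof and uses large powers of $\ln N$. Whether a simple index rule attains the same constant remains open, as do the cases of lattice and heavy-tailed transmission times.

## Appendix A: Proof of Lemma 1

During the transmission that follows cycle $i$, the error has conditional expected cost $g(O_i(T_i))$. Charge this amount at the end of cycle $i$. This does not change $J$. Indeed, the charged cost up to time $t$ dominates the true cost up to $t$, apart from a constant. Since $g(x)=w\kappa x^2+\text{const}$, it is also at most $1+o(1)$ times the true cost up to $t+\sqrt t$.

We have $wx^2+\frac{\sigma^2}2g''-\theta xg'-\beta(v)=q$. Apply Itô's formula on $[Y,T]$ to $g$ and to the $C^1$ function $u\,1\{|x|<v\}$. It shows that the two sides of
$$\mathbb E\Big[\int_Y^TwO_t^2dt+g(O_T)+\lambda\mathbb EY-\beta(v)T\Big]=\mathbb E\mathcal L\tag{3}$$
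differ by a constant that does not depend on the stopping time $T$. Here $T-Y$ is bounded, or $T$ is a threshold time. By (1), both sides vanish for $T=T(v)$, so (3) holds.

Sum (3) over the cut cycles. A source has $O(\mathcal T)$ cycles in expectation, so $Y_i$ and $g(O_i(Y_i))$ have expectation $o(\mathcal T)$ for its last cycle. By Wald's identity, $\mathbb EY$ times the expected number of cycles is $\mathbb E\int_0^{\mathcal T}B\,dt+o(\mathcal T)$. Therefore
$$\frac{\text{expected charged cost}}{\mathcal T}+\frac1{\mathcal T}\,\mathbb E\sum_{n\text{ not in service}}g_{k(n)}(\varepsilon_n(\mathcal T))=NJ_0+\mathcal R(\mathcal T)+o(1).$$
The second term is non-negative. If $J<\infty$, it tends to zero along a sequence of horizons. $\square$

## Appendix B: Preliminary Estimates

Write $\Lambda=\ln N$. Constants, including those implied by $\lesssim$, do not depend on $N$ or on the policy. Functions and measures of time vanish on $(-\infty,0)$. The symbol $*$ denotes convolution, a hat denotes the Laplace transform, and $\delta_t$ is a unit mass at $t$. Put $e_\eta(t)=\eta^{-1}e^{-t/\eta}$ and $h_\eta=e_\eta*e_\eta*e_\eta$.

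We write $\langle F\rangle$ for the limit of $\mathcal T^{-1}\mathbb E\int_0^{\mathcal T}F\,dt$ at fixed $N$, and similarly for sums over cycles. The limit is taken along a specified sequence of horizons through a free ultrafilter, so it is linear.

### 1) Kernels and passage times

Let $\Sigma=\{s:|\arg(s+c)|\le3\pi/4\}$ for a small $c>0$. Suppose that $\hat\Psi$ is analytic on $\Sigma$, $-1<a\le3/2$, and $0\le\eta\le1$. Inverting the transform along $\partial\Sigma$ gives, for $t>0$,
$$|\hat\Psi(s)|\lesssim\frac{(1+|s|)^a}{(1+\eta|s|)^3}\ \text{ on }\Sigma\quad\Longrightarrow\quad|\Psi(t)|\lesssim(t+\eta)^{-1-a}e^{-ct}.\tag{4}$$
If the hypothesis holds with $a=1/2$ and $\eta>0$, we call $\Psi$ a *half-derivative kernel at scale $\eta$*. For such a kernel,
$$|\Psi*F(t)|\lesssim|F(t)|+\int_0^\infty(h+\eta)^{-3/2}e^{-ch}\,|F(t)-F(t-h)|\,dh.\tag{5}$$

Let $G_{x,z}$ be the law of the time $\tau$ that $|O|$ needs to go from $x$ to $z\ge x$, and let $\bar G_{x,z}$ be its tail. Let $\varphi_s$ be the even solution of $\frac{\sigma^2}2\varphi''-\theta x\varphi'=s\varphi$ with $\varphi_s(0)=1$, and put $\psi_s=\varphi_s'/\varphi_s$. Then $\hat G_{x,z}=\varphi_s(x)/\varphi_s(z)$.

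**Lemma 2.** *The following hold uniformly for $x\le z$ in a small neighborhood of $v$.*

*(a) On $\Sigma$, $\psi_s(z)/s$ is analytic and has no zeros, and $\psi_s(z)=\sqrt{2(s+1)}/\sigma+O(1)$.*

*(b) On $\Sigma$, $|\hat G_{x,z}|\lesssim e^{-c(z-x)\sqrt{|s|}}$. Its second derivatives in $x$ and in $z$ obey the same bound multiplied by $|s|$.*

*(c) $G_{x,z}$ has a density $\lesssim(z-x)(t+(z-x)^2)^{-3/2}e^{-ct}$, and*
$$\mathbb E\min(\tau,h)\lesssim(z-x)\min(\sqrt h,1),\qquad\mathbb E\Big|\frac{1-e^{-i\omega\tau}}\omega\Big|^2\lesssim\frac{z-x}{(1+|\omega|)^{3/2}}.$$
*The bound on $\mathbb E\min(\tau,h)$ holds for all $0\le x\le z$ and $0<h\le\infty$.*

*Proof.* The zeros in $s$ of $\varphi_s(z)$ and $\varphi_s'(z)$ are Dirichlet and Neumann eigenvalues on $(-z,z)$. They are negative, except for the simple Neumann eigenvalue $0$.

Put $a=\sqrt{2(s+1)}/\sigma$, so that $\operatorname{Re}a\gtrsim|a|$ on $\Sigma$. The function $\phi=e^{-\theta x^2/(2\sigma^2)}\varphi_s$ satisfies $\phi''=(a^2+O(1))\phi$. Variation of constants gives, on bounded intervals,
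$$\phi=\cosh(ax)+O(|a|^{-1}e^{x\operatorname{Re}a}),\qquad\phi'=a\sinh(ax)+O(e^{x\operatorname{Re}a}).\tag{6}$$
This proves (a) and the first part of (b). The differential equation and $\psi_s=O(|s|^{1/2}\wedge|s|)$ give the second part.

For the density in (c), apply (4) to $\hat G_{x,z}-(1+(z-x)^2s)^{-3}$. Next, $|1-\hat G_{x,z}|\lesssim(z-x)|s|(1+|s|)^{-1/2}$ on $\Sigma$. Taking $s=1/h$ and $s=i\omega$ gives the two expectations. For $|\omega|\le1$, use Cauchy's estimate $\mathbb E\tau^2\lesssim z-x$ instead. If $z-x$ is bounded below, the bound on $\mathbb E\min(\tau,h)$ follows from $\mathbb E\tau\lesssim1$. $\square$

### 2) Cycle laws

Let $\bar F_Y$ and $\bar F_T$ be the tails of $Y$ and $T(x)$.

**Lemma 3.** *Uniformly for $x$ near $v$, the variables $Y$ and $T(x)$ have exponential tails and densities of bounded variation. The same holds for their restrictions to $\{|O_Y|<x\}$. If $f_T$ is the density of $T(x)$, then $\delta_0+\bar F_T-f_T$ and $\delta_0+\bar F_Y-f$ have convolution inverses of bounded total variation.*

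*Proof.* The tail bounds follow from Assumption 1 and the exponential tail of exit times. The claims for $Y$ hold because $\mathbb P(|O_y|<x)$ is monotone in $y$.

Put $\nu_y=\mathbb E[G_{|O_y|,x};|O_y|<x]$. By (6) and (4), $\|G_{z,x}-G_{0,x}\|_{TV}\lesssim z$. Differentiating the Gaussian density of $O_y$ therefore gives $\|\partial_y\nu_y\|_{TV}\lesssim1+y^{-1/2}$. On $\{|O_Y|<x\}$, the law of $T(x)$ is $\int f(y)\,\delta_y*\nu_y\,dy$. Its derivative is $\int\delta_y*d_y(f(y)\nu_y)$, which has bounded mass. On the complement, $T(x)=Y$.

The Paley-Wiener theorem [15] states that if $\Psi\in L^1(0,\infty)$ and $1+\hat\Psi$ has no zeros in $\operatorname{Re}s\ge0$, then $\delta_0+\Psi$ has an inverse in $\delta_0+L^1(0,\infty)$. Here the transform is $(1+s)(1-\mathbb Ee^{-sT})/s$, which has no such zeros. The same holds for $Y$. The bound is uniform because $f_T$ depends continuously on $x$ in $L^1$, by weak continuity and the uniform variation and tail bounds. $\square$

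Define $\Gamma=(\delta_0+\bar F_Y-f)*(\delta_0+\bar F_T-f_T)^{-1}$. Then $\Gamma*\bar F_T=\bar F_Y$, and $\Gamma^{-1}$ is a finite measure. Also $\Gamma=\delta_0+\gamma$, where $\gamma$ is integrable and of bounded variation.

### 3) Noise and balance equations

We may generate the cycles of each class from *i.i.d.* pairs $(Y_i,O_i)$, with $O_i$ defined for all times and observed by the policy only up to $T_i$. By the strong Markov property, this does not change the law of the system. Order the cycles by their start times. Then $(Y_i,O_i)$ is independent of $t_i$ and of the earlier pairs, given its class. Let $S_k=\sum_i\delta_{t_i}$, summed over class $k$.

**Lemma 4.** *Let $\xi_i$ be a random measure of mass at most one that is a fixed function of $(Y_i,O_i)$. Suppose that its mean is one of the densities $f^\circ$ in Lemma 3. Put $\tilde A=\sum_i\delta_{t_i}*(\xi_i-f^\circ)$. For every policy, every $p\ge2$, and every interval $\mathcal J$,*
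$$\|f^\circ*S_k(t)\|_p\lesssim pN,\qquad\|\tilde A(\mathcal J)\|_p\lesssim p^{3/2}\big(\sqrt{N|\mathcal J|}+1\big).$$
*If each $\xi_i$ has mass one, then $M(t)=-\tilde A[0,t]$ satisfies $\|M(t)\|_p\lesssim p^{3/2}\sqrt N$.*

*Proof.* The starts of one source are separated by its transmission times. Hence $\|S_k[t,t+1]\|_p\lesssim pN$. Bounded variation gives $\sum_j\sup_{[j,j+1]}f^\circ\lesssim1$, and the first bound follows.

For martingale differences $m_i$, Rosenthal's inequality [16] states that
$$\Big\|\sum_i m_i\Big\|_p\le Cp\Big(\Big\|\sum_i\mathbb E[m_i^2\mid\text{past}]\Big\|_{p/2}^{1/2}+\big\|\max_i|m_i|\big\|_p\Big).\tag{7}$$
The conditional variances are at most $\int_{\mathcal J}f^\circ*S_k$ for $\tilde A(\mathcal J)$, and at most $\sum_{t_i\le t}\int_{t-t_i}^\infty f^\circ$ for $M(t)$. $\square$

Taking $\xi_i=\delta_{Y_i}$, the number of class-$k$ sources in service is $B_k=\bar F_Y*S_k+M_k^Y$. Each source is in exactly one cycle at any time. In both proofs below, this gives an identity of the form
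$$N_k=\bar F_T*S_k+M_k+\mathcal S_k,\qquad t\ge0,\tag{8}$$
where $M_k$ is noise and $\mathcal S_k$ records departures from a threshold rule $T=T(x)$. Solving for $S_k$ by Lemma 3 yields
$$B=\sum_k\frac{N_k\mathbb EY}{\mathbb ET_k}+\mathcal N-\sum_k\Gamma_k*\mathcal S_k,\qquad\mathcal N=\sum_k(M_k^Y-\Gamma_k*M_k),\tag{9}$$
$$f^\circ*S_k=\frac{N_k\int f^\circ}{\mathbb ET_k}-\nu^\circ*(M_k+\mathcal S_k).\tag{10}$$
Here $\nu^\circ=(f^\circ+df^\circ)*(\delta_0+\bar F_T-f_T)^{-1}$ has bounded total variation. In (9), (10), and below, we omit deterministic terms that vanish as $t\to\infty$. By (10), $\langle S_k\rangle\sim N_k/\mathbb ET_k$ whenever $\langle|M_k+\mathcal S_k|\rangle=o(N)$.

Suppose that $M_k$ comes from $\xi_i=\delta_{T_i(x)}$. For an integrable kernel $\Psi$, orthogonality of martingale differences and Plancherel's theorem give
$$\langle(\Psi*\mathcal N)^2\rangle=\sum_k\frac{\langle S_k\rangle}{2\pi}\int_{\mathbb R}|\hat\Psi(i\omega)|^2\varsigma_k(\omega)\,d\omega,\qquad\varsigma_k(\omega)=\frac{\operatorname{Var}\big(\hat\Gamma_k(i\omega)e^{-i\omega T}-e^{-i\omega Y}\big)}{\omega^2}.\tag{11}$$
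We have $\varsigma_k\lesssim(1+\omega^2)^{-1}$. By Lemma 3, $\hat f$, $\hat f_T$, and $\hat\Gamma-1$ are $O(1/|\omega|)$. By (6), $\mathbb E[e^{-i\omega(T-Y)};|O_Y|<x]\to0$. Hence, uniformly for $x$ near $v$,
$$\omega^2\varsigma_k(\omega)\to2\,\mathbb P(|O_Y|<x)\qquad\text{as }|\omega|\to\infty.\tag{12}$$

## Appendix C: Proof of the Lower Bound in Theorem 1

It suffices to consider feasible policies with $J-NJ_0\lesssim\Lambda$. Choose horizons along which $\mathcal R$ tends to its lower limit. By Lemma 1,
$$\lambda\langle|L-B|\rangle+\Big\langle\sum_i\mathcal L_i\Big\rangle\le J-NJ_0\lesssim\Lambda.\tag{13}$$

Put $\ell=\Lambda^3/\sqrt N$ and $\eta=\Lambda^{20}/N$. Compare each cycle with the length $T_i^0=T_i(v+\ell)$ computed from its full path. Then (8) holds with $x=v+\ell$, $\xi_i=\delta_{T_i^0}$, and
$$\mathcal S_k(t)=\sum_i\big(1\{t<t_i+T_i\}-1\{t<t_i+T_i^0\}\big).$$
Write $d_i=t_i+T_i$ and $y_i=v-|O_i(T_i)|$. Call cycle $i$ *near* if $|O_i(Y_i)|<v$, $T_i<T_i^0$, and $y_i<\ell$. A near cycle has $|y_i|<\ell$.

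**Step 1: Other cycles have little effect.** On $\{|O_Y|<v\}$, Itô's formula for $u\,1\{|x|>v\}$ gives $\mathbb Eu(O_{T\wedge T^0})\le\mathbb E\mathcal L$. If such a cycle is not near, then $u(O_{T\wedge T^0})\gtrsim\ell^2$. Also $\mathbb P(v\le|O_Y|<v+\ell)\lesssim\ell$. By (2) and (13),
$$\Big\langle\sum_{\rm near}\frac{q_ky_i^2}{\sigma_k^2}\Big\rangle\le(1+O(\ell))(J-NJ_0),\qquad\Big\langle\sum_{\text{not near}}1\{|O_i(Y_i)|<v+\ell\}\Big\rangle\lesssim N\Lambda^{-5}.\tag{14}$$

We claim that, for $\ell^2\le h\le\infty$,
$$\Big\langle\sum_{\text{not near}}\min(|T_i-T_i^0|,h)\Big\rangle\lesssim\frac\Lambda\ell\min(\sqrt h,1),\qquad\Big\langle\sum_{\rm near}\min(T_i^0-T_i,h)\Big\rangle\lesssim N\ell\min(\sqrt h,1).\tag{15}$$
If $T<T^0$, Lemma 2(c) bounds the conditional expectation by $C(y+\ell)\min(\sqrt h,1)$. This proves the second estimate. For an early cycle that is not near, either $y\ge\ell$, so that $y+\ell\lesssim\mathcal L/\ell$, or $y<\ell$ and $v\le|O_Y|<v+\ell$. The latter cycles contribute a factor $N\ell^2\lesssim\Lambda/\ell$.

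If $T>T^0$, split $[T^0,T)$ into descents of $|O|$ to $v$ and ascents from $v$ to $v+\ell$. The descents have total expected length at most $\mathbb E\mathcal L/q_k$. Itô's formula for $((v+\ell-|x|)^+)^2$ on the descents shows that the expected number of completed descents is $\lesssim\mathbb E\mathcal L/\ell^2$. Each ascent contributes $\lesssim\ell\min(\sqrt h,1)$ by Lemma 2(c). This proves (15). In particular, $\langle|\mathcal S_k|\rangle\lesssim N\ell$.

**Step 2: Near cycles end at a steady rate.** Let $n_k=h_\eta*\sum_{\rm near}\delta_{d_i}$, summed over class $k$. Then
$$\langle|n_k-Nr_k|\rangle\lesssim N\Lambda^{-5}.\tag{16}$$
To see this, first use the times $t_i+T_i^0$ of all cycles with $|O_i(Y_i)|<v+\ell$. By Lemma 4 and (10), their smoothed rate differs from $Nr_k$ by $O(\sqrt{N/\eta}+N\ell)$ in mean. Deleting the cycles that are not near costs $O(N\Lambda^{-5})$, by (14). Moving the remaining times to $d_i$ costs $O(N\ell/\sqrt\eta)$, by (15) with $h=\eta$.

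**Step 3: The offsets must cancel the noise.** Define
$$\hat\Phi=\sqrt{(s+1)/2}\;\hat h_\eta,\qquad\Pi=\delta_0-e_{1/\Lambda},\qquad\Xi=\Pi*\Phi*\mathcal N,\qquad U_k=h_\eta*\sum_{\rm near}\frac{y_i}{\sigma_k}\delta_{d_i},$$
and put $U=\sum_kU_k$. Let $o_1$ denote any process with $\langle|o_1|\rangle=o(\sqrt{N\Lambda})$. We claim that
$$\Xi=-\Pi*U+o_1.\tag{17}$$

The filter $\Pi$ removes constants, and $\langle|\Phi*(L-B)|\rangle\lesssim\Lambda/\sqrt\eta$ by (13). Hence (9) gives $\Xi=\sum_k\Pi*\Gamma_k*\Phi*\mathcal S_k+o_1$. We discard three parts of $\Phi*\mathcal S_k$, each of which is $o_1$:

- The cycles that are not near contribute $O(\Lambda^2/\ell)$ in mean absolute value, by (5) and (15).
- A near cycle contributes $-1\{d_i\le t<t_i+T_i^0\}$ to $\mathcal S_k$. Given the observed history, these terms are independent with means $-\bar G_{v-y_i,v+\ell}(t-d_i)$. By Lemma 2(c), replacing them by their means changes $\Phi*\mathcal S_k$ by a process of mean square $O(N\ell/\sqrt\eta)$.
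- By Lemma 2(b), the transform of $\bar G_{v-y,v+\ell}$ is $(y+\ell)\psi_s(v+\ell)/s+O(\ell^2)$. By (4), the remainder contributes $O(N\ell^2/\sqrt\eta)$ in mean absolute value.

By Lemma 2(a), $\hat\Phi\,\psi_s/s=\sigma^{-1}\hat h_\eta\,(1+O((1+|s|)^{-1/2}))$. Therefore
$$\Gamma_k*\Phi*\mathcal S_k=-(\delta_0+\Psi_k)*(U_k+\ell n_k/\sigma_k)+o_1,$$
where $\|\Psi_k\|_1\lesssim1$ and $\|\Psi_k-\Psi_k(\cdot-h)\|_1\lesssim\sqrt h$. These two bounds follow from (4), applied to the kernel and its derivative, and from the bounded variation of $\gamma_k$.

By (16), $\ell n_k$ is a constant plus $o_1$. Finally, $\|\Pi*\Psi_k\|_1\lesssim\Lambda^{-1/2}$, and $\langle|U_k|\rangle\lesssim\sqrt{N\Lambda}$ by (14). This proves (17).

**Step 4: The size of the noise.** The filter $\Pi*\Phi$ has squared gain asymptotic to $|\omega|/2$ for $\Lambda\ll|\omega|\ll1/\eta$. Frequencies outside $\Lambda\le|\omega|\le1/\eta$ contribute $O(N)$ to (11). Thus (11) and (12) give the first statement in
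$$\langle\Xi^2\rangle=(1+o(1))\frac{Nr\Lambda}\pi,\qquad\mathbb E\Xi(t)=0,\qquad\|\Xi(t)\|_p\le C_p\sqrt{N\Lambda}.\tag{18}$$
The second holds because $\Xi(t)$ is a martingale sum. For the third, write $\Phi*M=\hat\Phi(0)M+\Phi_2*\tilde A$, where $\Phi_2(t)=\int_t^\infty\Phi$, and apply (7). The differences are $O(\eta^{-1/2})$. The conditional variance is at most $\Phi_2^2*f^\circ*S_k$, and $\int\Phi_2^2\lesssim\Lambda$.

**Step 5: Conclusion.** Put
$$\varrho=h_\eta*\sum_{\rm near}\frac{q_ky_i^2}{\sigma_k^2}\delta_{d_i},\qquad n=\sum_k\frac{n_k}{q_k},\qquad\bar n=\frac{Nr}H,\qquad\tilde U=U\sqrt{\bar n/n},$$
with $\tilde U=0$ when $n=0$. The Cauchy-Schwarz inequality gives $U^2\le n\varrho$. Hence $\tilde U^2\le\bar n\varrho$ and $|U-\tilde U|\le\sqrt{\varrho\,|n-\bar n|}$. By (14), (16), and (17), $\Xi=-\Pi*\tilde U+o_1$.

Multiply this relation by $\Xi$ truncated at $\pm m\sqrt{N\Lambda}$, and average. Let $N\to\infty$ and then $m\to\infty$, using the fourth moment in (18). Since $|\hat\Pi(i\omega)|\le1$, we obtain
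$$(1-o(1))\frac{Nr\Lambda}\pi\le\langle(\Pi*\tilde U)^2\rangle\le\langle\tilde U^2\rangle\le\bar n\langle\varrho\rangle.\tag{19}$$
By (14), $J-NJ_0\ge(1-o(1))H\Lambda/\pi$. $\square$

## Appendix D: Proof of the Upper Bound in Theorem 1

We first construct a policy that exceeds the channel limit with very small probability. We then make it feasible.

**Step 1: The policy.** Fix $\epsilon\in(0,1)$; constants may depend on it. Move $\lfloor\epsilon N_1\rfloor$ sources from class $1$ to a new class $0$ with the same parameters, and update $N_1$. Put
$$z_{\max}=\Lambda^6/\sqrt N,\qquad\ell=\Lambda^{20}/\sqrt N,\qquad\Delta=\Lambda^{1/4}/\sqrt N.$$

A source whose error at delivery satisfies $|O_Y|\ge v$ is sampled again at once on the same channel. Every other source receives a threshold as follows.

- For $k\ge1$ and $|O_Y|<v-\ell$, the *checkpoint* $c_i$ is the first time after delivery at which $|O|=v-\ell$. The threshold is then $v+z_k(c_i)$. If $|O_Y|\ge v-\ell$, the threshold is $v$.
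- For class $0$, the checkpoint $c_i$ is the first time after delivery at which $|O|=v$. If $b(c_i-)>0$, the source is *deferred* and its threshold is $v+\Delta$. Otherwise its threshold is $v$.

On reaching its threshold, a source joins a first-come, first-served queue. The head of the queue is sampled whenever $B<L$. Two *overflow rules* ignore the channel limit. The head is sampled if the queue length $Q=\sum_kQ_k$ exceeds $\sqrt N$, and any queued source is sampled if $|O|$ reaches $v+1$. Put $V=B+Q-L$. Then $Q\le|V|$ and $L-B\le|V|$.

It remains to define $z_k$ and $b$. Let $A_k$ count the checkpoints of class $k$, and let $D$ count the deferrals. Let $R_k$ be $N_k/\mathbb ET_k(v_k)$ times the probability that a cycle has a checkpoint. Take $\Gamma_k$ at $x=v_k$, and put $G_0=G_{v,v+\Delta}$ for class $0$. For $k\ge1$, define
$$a_k=\frac{R_k/q_k}{\sum_{j\ge1}R_j/q_j},\qquad P_k=\partial_z\bar G_{v-\ell,z}\big|_{z=v},\qquad\text{so that}\quad\hat P_k=\hat G_{v-\ell,v}\,\frac{\psi_s(v)}s .$$
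Let $\hat\Phi_k=\hat h_{\ell^2}\,s/\psi_s(v)$ for $k\ge1$, and $\hat\Phi_0=\hat h_{\Delta^2}\,s/\psi_s(v)$. These are half-derivative kernels, by Lemma 2(a). The control law is
$$Z=V+\bar G_0*(D-R_0/2),\qquad\Omega=Z+\sum_{k\ge1}R_k\,\Gamma_k*P_k*z_k,\tag{20}$$
$$\zeta_k=\frac{a_k}{R_k}\,\Gamma_k^{-1}*\Phi_k*\Omega,\qquad z_k=e_{\ell^2}*\operatorname{clip}(\zeta_k)\qquad(k\ge1),\tag{21}$$
$$\zeta_0=\Delta^{-1}\Phi_0*Z,\qquad db=(R_0/2+\zeta_0-b)\,dt-dD,\qquad b(0)=0,\tag{22}$$
where clip denotes projection onto $[-z_{\max},z_{\max}]$. These causal Volterra equations have bounded kernels and a Lipschitz nonlinearity, so they determine the policy. We always have $|z_k|\le z_{\max}$ and $|z_k'|\le2z_{\max}/\ell^2$.

**Step 2: The input $\Omega$.** Write $F\prec a$ if $\limsup_{t\to\infty}\|F(t)\|_p\le Cp^2a$ for all $p\ge2$. Write $\nabla_hF(t)=F(t)-F(t-h)$.

Reveal $Y_i$ and the path up to the checkpoint at time $t_i$, and reveal the rest of the path at $c_i$. A cycle without a checkpoint is revealed entirely at $t_i$. Let $\xi_i$ be the conditional law of $T_i(v)$ given the first part. Then (8) holds with $\mathcal S_k=\mathcal S_k'+Q_k$, where
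$$\mathcal S_0'=\bar G_0*D,\qquad\mathcal S_k'(t)=\sum_i\big[\bar G_{v-\ell,v+z_k(c_i)}-\bar G_{v-\ell,v}\big](t-c_i)\quad(k\ge1).$$
The noise $M_k$ is the process of Lemma 4 for these $\xi_i$, plus the martingale differences $1\{0\le t-c_i<\tau_i\}-\bar G(t-c_i)$. Here $\tau_i$ is the time from the checkpoint to the assigned threshold, and $\bar G$ is its conditional tail.

Lemma 4 gives $\|A_k(\mathcal J)\|_p\lesssim p^{3/2}(N|\mathcal J|+1)$. Hence, for every envelope $\Psi(t)=(t+\eta)^{-a}e^{-ct}$ with $1/N\le\eta\le1$ and fixed $a\ge0$,
$$\|\Psi*A_k(t)\|_p\lesssim p^{3/2}N\int\Psi.\tag{23}$$
Use (23) with Lemma 2(c) to bound the conditional variances of the new differences, and apply (7). By (4), $|\partial_z\bar G_{v-\ell,z}(t)|\lesssim(t+\ell^2)^{-1/2}e^{-ct}$ for $|z-v|\le z_{\max}$. We obtain
$$M_k,\ \mathcal N\prec\sqrt N,\qquad\nabla_h\mathcal N\prec\sqrt{Nh}+1,\qquad\mathcal S_k'\prec Nz_{\max},\qquad\mathcal S_0'\prec N\Delta.\tag{24}$$
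Since $Q\le\sqrt N$, (10) and Lemma 4 now give
$$A_k(t-h,t]-R_kh\prec\sqrt{Nh}+1+\Lambda^6\sqrt N\,h.\tag{25}$$
The same estimate holds for deliveries, and for deliveries with $|O_Y|<v$, at their respective rates.

By (9), (20), and Assumption 2, $\Omega=\mathcal N+E_1+E_2$, where
$$E_1=-\sum_{k\ge1}\Gamma_k*(\mathcal S_k'-R_kP_k*z_k),\qquad E_2=-\gamma_0*\mathcal S_0'-\sum_{k\ge0}\gamma_k*Q_k-\frac{R_0}2\int\bar G_0.$$
We claim that
$$E_1\prec\Lambda^{-7}\sqrt N,\quad\nabla_hE_1\prec\Lambda^{-7}\sqrt{Nh},\quad E_2\prec\Lambda^{1/4}\sqrt N,\quad\nabla_hE_2\prec\Lambda^{1/4}\sqrt N\,h.\tag{26}$$
The bounds on $E_2$ follow from (24) and the bounded variation of $\gamma_k$.

For $E_1$, Taylor's formula writes $\mathcal S_k'-R_kP_k*z_k$ as $P_k*(z_k(dA_k-R_kdt))$ plus a second-order remainder. Integration by parts and (25) give
$$e_{\ell^2}*\big(z_k^m(dA_k-R_kdt)\big)\prec z_{\max}^m\sqrt N/\ell,\qquad m=1,2.\tag{27}$$
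Write $P_k=\tilde P_k*e_{\ell^2}$. By (4), $\int|\tilde P_k|\lesssim1$ and $\int|\nabla_h\tilde P_k|\lesssim\sqrt h$. Hence the first-order term satisfies the bounds for $E_1$, even with $\Lambda^{-14}$.

By Lemma 2(b) and (4), $\partial_z^2\bar G$ and its time derivative are $O((t+\ell^2)^{-1}e^{-ct})$ and $O((t+\ell^2)^{-2}e^{-ct})$, respectively. By (23), the remainder is $\prec\Lambda^{13}$, and its increments are $\prec\min(\Lambda^{13},\Lambda^{-28}Nh)\le\Lambda^{-7}\sqrt{Nh}$. This proves (26).

**Step 3: The cost of moving the thresholds.** By (5), (24), and (26), $\zeta_k\prec\Lambda/\sqrt N$ for $k\ge1$. Taking $p=\Lambda^2$ shows that every fixed moment of $\zeta_k-\operatorname{clip}(\zeta_k)$ is smaller than every power of $1/N$, for large $t$.

By (5) and (26), $\Phi_k*(E_1+E_2)\prec\Lambda^{1/4}\sqrt N$. For $\mathcal N$, we use orthogonality as in (11). The differences revealed at the times $t_i$ are conditional expectations of those in (11), so their spectrum is at most $\varsigma_k$. Those revealed at the checkpoints have spectrum $\lesssim\ell(1+|\omega|)^{-3/2}$, by Lemma 2(c). They contribute $O(N)$ after filtering.

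For $1\ll|\omega|\ll\ell^{-2}$, we have $|\hat\Phi_k/\hat\Gamma_k|^2\sim\sigma_k^2|\omega|/2$. Hence (12) gives
$$R_k^2\langle z_k^2\rangle\le R_k^2\langle\zeta_k^2\rangle\le(1+o(1))\,a_k^2\sigma_k^2\,\frac{Nr\Lambda}\pi$$
along any sequence of horizons. By (27), $\langle z_k^2\,dA_k\rangle=R_k\langle z_k^2\rangle+o(1)$. Using (2),
$$\sum_{k\ge1}\langle u(v+z_k)\,dA_k\rangle\le\frac{(1+o(1))Nr\Lambda}{\pi\sum_{k\ge1}R_k/q_k}\le\frac{(1+o(1))H\Lambda}{(1-\epsilon)\pi}.\tag{28}$$

**Step 4: The queue and the idle channels.** We show that, for every fixed $p$,
$$\limsup_{t\to\infty}\|V(t)\|_p\le C_p\Lambda^{1/2}.\tag{29}$$
In this step, all norms are upper limits as $t\to\infty$, and constants may depend on $p$.

By (20) and (21), $Z=\Omega-G_**\Omega$ up to the negligible clipping error, where $G_*=\sum_{k\ge1}a_k\,G_{v-\ell,v}*h_{\ell^2}*e_{\ell^2}$. This is a probability law with $\int\min(\sqrt h,1)\,G_*(dh)\lesssim\ell\Lambda$. Thus (24) and (26) give
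$$\|Z\|_p\lesssim\Lambda^{22},\qquad\|\nabla_hZ\|_p\lesssim\min(\sqrt{Nh}+1,\Lambda^{22}).$$
By (5), $\|\Psi*Z\|_p\lesssim\sqrt N\ln\Lambda$ for every half-derivative kernel $\Psi$ at scale $\Delta^2$. Also $\int|\Phi_0*1_{[0,h]}|\lesssim\sqrt h+h$. Hence
$$\|\zeta_0\|_p\lesssim N\Lambda^{-1/5},\qquad\Big\|\int_{t-h}^t\zeta_0\Big\|_p\lesssim\Lambda^{22}\sqrt N(\sqrt h+h).\tag{30}$$

By Lemma 2(b), $1-\hat G_0=\Delta\psi_s(v)+O(\Delta^2|s|)$. So $\Delta^{-1}\bar G_0*\Phi_0=h_{\Delta^2}+\Delta\Psi$ for a half-derivative kernel $\Psi$ at scale $\Delta^2$. It follows that $\|Z-\bar G_0*\zeta_0\|_p\lesssim\Lambda^{1/4}\ln\Lambda$. By (20) and (22),
$$V=(Z-\bar G_0*\zeta_0)+b-G_0*b+\bar G_0*b.$$
It remains to bound $b$.

While $b>0$, every checkpoint of class $0$ causes a deferral. While $b\le0$, none does, and no jump takes $b$ below $-1$. Solve (22) from the last visit of $b$ to $[-1,0]$, and integrate by parts. This gives
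$$|b(t)|\le1+3\sup_{0\le h\le t}e^{-h/2}\big(F(h)-R_0h/2\big)^+,\qquad F(h)=\Big|\int_{t-h}^t\zeta_0\Big|+|A_0(t-h,t]-R_0h|.$$

Let $h_j=j\Delta^2$ and $F_j=F(h_j)+F(h_{j-1})+\int_{t-h_j}^{t-h_{j-1}}|\zeta_0|$. For $h\in[h_{j-1},h_j]$, monotonicity of $A_0$ gives
$$F(h)-R_0h/2\le F_j-R_0h_j/2+2R_0\Delta^2.$$
By (25) and (30), every fixed moment satisfies $\|F_j\|_p\lesssim Nh_j\epsilon_j$, where $\epsilon_j=\min\{\Lambda^{-1/5},\Lambda^{22}(j^{-1/2}+N^{-1/2})\}$. Using $(F-a)^+\le a(F/a)^{1000}$, we obtain
$$\|b\|_p\lesssim\Lambda^{1/2}\Big(1+\sum_{j\ge1}je^{-h_j/2}\epsilon_j^{1000}\Big).$$
The sum is $o(1)$. To check this, use $\epsilon_j\le\Lambda^{-1/5}$ for $j\le\Lambda^{88}$, and $\epsilon_j\lesssim j^{-1/4}+N^{-1/4}$ otherwise. This proves (29).

A cycle with $|O_Y|\ge v$ has zero loss. For any other cycle, Itô's formula gives $\mathbb E\mathcal L=\mathbb Eu(O_T)$. Queued errors are bounded, so this is at most the expected value of $u$ at the assigned threshold plus $C$ times the expected wait. By Lemma 1, (28), and (29), the cost $J^\circ$ of this policy satisfies
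$$J^\circ-NJ_0\le\frac{(1+o(1))H\Lambda}{(1-\epsilon)\pi}+CN\Delta^2+C\langle|V|\rangle=\frac{(1+o(1))H\Lambda}{(1-\epsilon)\pi}.\tag{31}$$

**Step 5: Overflow is rare.** Fix $m$. For large $N$ and then large $t$, the following hold on $[t-1,t+2]$ with probability at least $1-N^{-m}$:

1. $V\le N^{1/4}$ throughout.
2. Every interval of length $N^{-1/2}$ contains more than $N^{1/4}$ deliveries with $|O_Y|<v$.
3. No path $O_i$ moves by $1/2$ within time $N^{-1/2}$ after reaching its threshold.

The first two follow from (29), (25), Markov's inequality, and a union bound on a grid of mesh $1/N$. Between grid points, use the fact that $V$ decreases only at deliveries. The third follows from Gaussian tail bounds.

Take a time $t'\in[t-1,t+1]$. Consider $B-L$ plus the number of sources that were queued at $t'$ and are still waiting. This quantity starts at most $N^{1/4}$. During the next $N^{-1/2}$ time units, no later arrival is sampled while it is positive, and it drops by one at each delivery in item 2. Hence it becomes non-positive within that time. So every wait is at most $N^{-1/2}$, the overflow rules cease to act, and $B\le L$ throughout $[t,t+1]$.

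**Step 6: A feasible policy.** Let $\mathcal T=N^{m'}$, with $m'$ chosen below. Choose $t_0$ so large that Step 5 applies from $t_0$ onward with $m=m'+4$. We may also require that the expected cost on $[t_0,t_0+\mathcal T]$ is at most $(J^\circ+1)\mathcal T$. Times to reach a threshold have uniform exponential tails. Hence there is a constant $C_1$, independent of $m'$, such that all cycles running at $t_0$ end by $t_0+C_1\Lambda$ with probability at least $1-N^{-3}$.

The feasible policy repeats the following epoch, starting with idle channels.

1. Simulate the policy of Step 1 up to time $t_0$ with artificial data. This takes no real time.
2. Continue that policy in real time. Cycles begun before $t_0$ remain simulated, and all later cycles are executed with the real sources and channels.
3. Stop at $t_0+\mathcal T$. Stop earlier if $B$ would exceed $L$, or if a simulated cycle is still running at $t_0+C_1\Lambda$.
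4. Wait until all channels are idle. Then serve every source once, in $\lceil1/\rho\rceil$ consecutive batches.

The epoch lengths are *i.i.d.* with mean at least $(1-2N^{-3})\mathcal T$. From its first real delivery until the stop, each source has the same error as under the policy of Step 1.

We bound the remaining cost. Let $Y^*$ be the longest real transmission begun in the epoch before the stop. Let $d$ be $2Y^*+C_1\Lambda$ plus the durations of the batches in this epoch and the previous one. The remaining cost accrues for a time at most $d$. Each error involved has evolved for a time at most $d$ from a value of modulus at most $v+1$.

Fix $c'\in(2\vartheta,c_0/2)$. The remaining cost is then at most $CNe^{c'd}(1+W^*)^2$, where $W^*$ is the largest oscillation of a driving Wiener process over a unit interval in the two epochs. Every fixed moment of $W^*$ is polylogarithmic in $N$.

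Wald's identity gives $\mathbb Ee^{c_0Y^*}\lesssim N\mathcal T$. Each batch contributes an independent factor $O(N)$ to $\mathbb Ee^{c_0d/2}$. By Hölder's inequality, the expected remaining cost is $O(N^{C_2}\mathcal T^{2c'/c_0})$, where $C_2$ does not depend on $m'$. This is $o(\mathcal T)$ for large $m'$.

The renewal-reward theorem now gives $J_{\rm opt}\le J^\circ+O(1)$. Apply (31) and let $\epsilon\downarrow0$. $\square$

## Appendix E: Proof of Theorem 2

**Step 1: The slope of the index.** Identity (3) holds at any threshold $x$ with $\lambda=\alpha(x)$. Since losses are non-negative,
$$\alpha(x)\,\mathbb EY=\max_{x'}\Big\{\beta(x)\,\mathbb ET(x')-\mathbb E\Big[\int_Y^{T(x')}wO_t^2dt+g(O_{T(x')})\Big]\Big\},$$
with the maximum at $x'=x$. The function $\mathbb ET(x)$ is continuous, so $\alpha'=\beta'\,\mathbb ET/\mathbb EY>0$. Differentiating $\overline{x^2}$ gives
$$\alpha_k':=\alpha_k'(v_k)=\frac{q_k\chi_k}{\sigma_k\,\mathbb EY}.\tag{32}$$

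**Step 2: Equality in the lower bound.** Suppose that the theorem fails. By Theorem 1, $J_{\rm Whittle}-NJ_0=(1+o(1))H\Lambda/\pi$ along a subsequence. We use the notation of Appendix C. All inequalities in (19) are then equalities up to $o(N\Lambda)$.

Since $|\hat\Pi|^2+|1-\hat\Pi|^2=1$ on the imaginary axis, $\langle(\tilde U-\Pi*\tilde U)^2\rangle=o(N\Lambda)$. Thus $U=-\Xi+o_1$. Also $\langle\varrho-U^2/n\rangle=o(\Lambda)$, and
$$\varrho-\frac{U^2}n=\sum_{\rm near}h_\eta(t-d_i)\,q_k\Big(\frac{y_i}{\sigma_k}-\frac U{q_kn}\Big)^2.\tag{33}$$

Put $s_N=\sqrt{\Lambda/N}$. Pass to a further subsequence along which the time-averaged law of $-\Xi/(\bar n\,s_N\mathbb EY)$ converges to the law of a variable $\Theta$. By (18), $\Theta$ has mean zero, positive variance, and finite moments of all orders.

Define the *deficit* of a near cycle of class $k$ to be $\alpha_k'y_i/s_N$. By (16), (32), and (33), the law of the deficits in class $k$ converges to the law of $\chi_k\Theta$.

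**Step 3: A constraint on the Whittle policy.** We claim that, for any classes $j,k$ and any $0<x'<x$,
$$r_j\,\mathbb P(\chi_j\Theta>x)\le\frac\rho{\mathbb EY}\,\mathbb P(\chi_k\Theta\ge x').\tag{34}$$

Choose $x''$ and $\epsilon>0$ with $x'<x''-\epsilon\alpha_k'$ and $x''+\epsilon\alpha_k'<x$. Put $z=v_k-x''s_N/\alpha_k'$, and divide time into slots of length $h=\Lambda^{1/2}/N$. For a class-$k$ cycle with $|O_i(Y_i)|<z$, call the time $t_i+T_i(z)$ a *passage*. It is computed from the full path $O_i$.

By Lemma 4 and (10), the number of passages in a slot is $Nr_kh$, with time-averaged mean absolute error $o(Nh)$. In the same sense, the number of deliveries in a slot is $\rho Nh/\mathbb EY$.

Call a passage *blocking* if $|O_i|$ stays within $\epsilon s_N$ of $z$ for the next $2h$ time units, and the cycle has not ended by the end of the next slot. The first condition fails with probability $o(1)$, because $\sqrt h=o(s_N)$. If only the second fails, then $|O_i(T_i)|\le z+\epsilon s_N$. In that case, either the cycle is not near or its deficit exceeds $x'$.

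By (14) and Step 2, passages that are not blocking occur at rate at most $Nr_k(\mathbb P(\chi_k\Theta\ge x')+o(1))$. Hence the fraction of slots with no blocking passage is at most $\mathbb P(\chi_k\Theta\ge x')+o(1)$.

Throughout the slot after a blocking passage, some source not in service has index at least $\lambda-s_N(x''+\epsilon\alpha_k'+o(1))$. A near class-$j$ cycle with deficit above $x$ ends at an index at most $\lambda-s_N(x+o(1))$. The Whittle policy therefore cannot end such a cycle in that slot.

Finally, a near cycle ends at a strictly positive index, since $\lambda>0$. While a channel is idle, all sources not in service have non-positive indices. Because the error paths are continuous, a sample at a positive index can be taken only at a delivery instant, and at most one is taken per delivery. Counting deliveries in the remaining slots proves (34).

**Step 4: Contradiction.** Take classes with $\chi_j>\chi_k$, and fix $1<a<\chi_j/\chi_k$. By (34), there is a constant $C$ such that
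$$\mathbb P(\Theta>t)\le C\,\mathbb P(\Theta>at)\qquad\text{for all }t>0.$$
Since $\Theta$ has mean zero and positive variance, $\mathbb P(\Theta>t)>0$ for some $t>0$. Iterating gives $\mathbb P(\Theta>a^mt)\ge C^{-m}\mathbb P(\Theta>t)$ for every integer $m\ge1$. Hence $\mathbb E|\Theta|^p=\infty$ whenever $a^p>C$, which contradicts Step 2. $\square$
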